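# Private Smooth Convex Optimization: Optimal Rates from the Dvoretzky Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothness removes the $\sqrt d$ cost of differential privacy in stochastic convex optimization over the $\ell_1$ ball, but not over the $\ell_p$ ball for any fixed $p\in(1,2]$. We show that this jump is caused by the constraint. In the unconstrained problem, where only the minimizer has bounded norm, the optimal excess population loss for smooth losses in $\ell_p$ geometry, $1\le p\le 2$, is
$$\frac1{\sqrt n}+\min\left\{\Big(\frac{d^{1-1/p}}{n\varepsilon}\Big)^{2/3},\ \frac{\sqrt d}{n\varepsilon}\right\}$$
up to logarithmic factors. More generally, we determine the optimal rate for symmetric vector norms and matrix norms between $\ell_1$ and $\ell_2$. There $d^{1-1/p}$ is replaced by the square root of the Dvoretzky dimension of the dual norm. The new upper bound comes from a single-pass algorithm that releases sparse or low-rank random samples of a hidden mirror descent iterate. The lower bound applies to every norm whose dual contains a nearly Euclidean subspace.

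## 1 Introduction

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ independent samples from a distribution $P$ and must privately minimize $F(x)=\mathbb E_{z\sim P}f(x;z)$ in $d$ dimensions. In Euclidean geometry the optimal excess loss is about $1/\sqrt n+\sqrt d/(n\varepsilon)$, with or without smoothness [BFTT19, GLLST23]. Nothing can be learned from fewer than about $\sqrt d/\varepsilon$ samples.

Asi, Feldman, Koren and Talwar [AFKT21], building on [TTZ15], showed that $\ell_1$ geometry behaves differently. Non-smooth losses still cost $\sqrt d/(n\varepsilon)$, while smooth losses over the $\ell_1$ ball cost only $\widetilde O((n\varepsilon)^{-2/3})$. Which property of a norm makes smoothness useful?

The known results suggest that $\ell_1$ is an isolated case. The algorithms for it select among the $2d$ vertices of the ball. For $1<p\le2$, Bassily, Guzmán and Nandi [BGN21] proved a lower bound of order $(p-1)\sqrt d/(n\varepsilon)$ over the $\ell_p$ ball, even for linear losses, and described this as a sharp phase transition at $p=1$. Without a constraint, non-smooth losses also cost $\sqrt d/(n\varepsilon)$ for every $p$ [LLL24].

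We settle the remaining case, in which the losses are smooth, the domain is the whole space, and $F$ has a minimizer of bounded norm. Here there is no jump. Throughout, $\varepsilon\le1$ and $0<\delta\le 1/(5n)$, and a tilde hides factors polylogarithmic in $n$, $d$ and $1/\delta$.

**Theorem 1 ($\ell_p$ geometry).** *Let $1\le p\le2$. Consider convex losses on $\mathbb R^d$ that are $1$-Lipschitz and $1$-smooth with respect to $\|\cdot\|_p$, and suppose $F$ has a minimizer with $\|x^\star\|_p\le1$. The optimal excess population loss under $(\varepsilon,\delta)$-DP is*
$$\widetilde\Theta\left(\frac1{\sqrt n}+\min\left\{1,\ \Big(\frac{d^{1-1/p}}{n\varepsilon}\Big)^{2/3},\ \frac{\sqrt d}{n\varepsilon}\right\}\right).$$

Thus constant accuracy takes $d^{1-1/p}/\varepsilon$ samples, a polynomial saving for every $p<2$. For example, let $p=4/3$, $d=n^2$ and $\varepsilon=1$. The optimal loss is then $\widetilde\Theta(n^{-1/3})$, although the constrained and the non-smooth problems both have constant loss.

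The exponent has a geometric meaning. For a standard Gaussian vector $G$, the *Dvoretzky dimension* of the dual norm is
$$k_*=\big(\mathbb E\|G\|_*\big)^2\Big/\max_{\|v\|_2=1}\|v\|_*^2 .$$
By Milman's theorem [Mil71], random subspaces of dimension a small constant times $k_*$ are nearly Euclidean. We show that $k_*$ determines the rate for all *admissible* norms. These are the symmetric norms of a vector, or of the eigenvalues of a symmetric matrix, that satisfy a growth condition placing them between $\ell_1$ and $\ell_2$ (Section 2.2).

**Theorem 2 (admissible norms).** *Fix an admissible norm on a space of dimension $d$. Consider convex losses that are $L$-Lipschitz and $\beta$-smooth, where $L/D\le\beta\le\sqrt n\,L/D$, and suppose $F$ has a minimizer with $\|x^\star\|\le D$. The optimal excess population loss under $(\varepsilon,\delta)$-DP is*
$$LD\cdot\widetilde\Theta\left(\frac1{\sqrt n}+\min\left\{1,\ \Big(\frac{\sqrt{k_*\beta D/L}}{n\varepsilon}\Big)^{2/3},\ \frac{\sqrt d}{n\varepsilon}\right\}\right).$$

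| Norm | $\sqrt{k_*}$, up to logarithms |
|---|---|
| $\ell_p$, $1\le p\le2$ | $d^{1-1/p}$ |
| $k$-support norm | $\sqrt k$ |
| elastic net, $a\,\ell_1+(1-a)\,\ell_2$ | $\min\{1/a,\sqrt d\}$ |
| Schatten-$p$ on symmetric $m\times m$ matrices, $1\le p\le 2$ | $m^{3/2-1/p}$, whereas $\sqrt d\approx m$ |

The $\ell_1$ theory does not give these rates directly. The $\ell_p$ ball lies in an $\ell_1$ ball of radius $\kappa=d^{1-1/p}$. Applying [AFKT21] there gives a privacy term $(\kappa^2/n\varepsilon)^{2/3}$ and a statistical term polynomial in $d$. That approach pays the worst-case sensitivity of each selected coordinate, although one sample cannot have large gradient entries on many coordinates at once. Our proof has three parts.

**Sampling a hidden iterate.** We keep the mirror descent iterate secret and release an unbiased random sample of it. For vectors, the sample consists of Poisson counts on the coordinates. For matrices, it consists of Gaussian rank-one terms. We choose the intensities so that the privacy cost is controlled by the dual norm of the change in the gradients. The product of variance and privacy cost is then of order $k_*$.

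**Averaging the samples.** The algorithm queries gradients at the running average of the released samples. This average may be far from the hidden iterates and may have large norm. The analysis bounds neither quantity, and it incurs no gradient bias. It uses no variance reduction or privacy amplification.

**Euclidean subspaces.** A $k$-dimensional subspace of the dual with distortion $t$ carries a smooth copy of Euclidean mean estimation, with curvature $\beta/t^2$. This gives a lower bound for every norm (Theorem 4). Optimizing over $k$ matches the algorithm.

The closest algorithm is that of González, Guzmán and Paquette [GGP24]. They combine private sampling from multiplicative weights [HRU13], Maurey's sparsification, and the anytime online-to-batch conversion [Cut19]. We use the same three ingredients. Their analysis pays for gradient bias and gives a privacy term $\widetilde O((n\varepsilon)^{-2/5})$ for smooth losses on the simplex.

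Sampling a Gaussian with data-dependent covariance was used for privacy in [BBDS12, AKTVZ23]. Unconstrained problems were known to be easier under low-rank gradients [SSTT21], and [MBST23] gives $\ell_1$-type bounds for unconstrained empirical risk. Euclidean sections are a standard tool for oracle lower bounds [GN15]. Our mean estimation bound is the fingerprinting argument of [BUV14, DSSUV15].

Our output may lie outside the ball of radius $D$, and by [BGN21] this is unavoidable. We do not know whether the lower bound of Theorem 4 can be matched for general non-symmetric norms.

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

We work in a $d$-dimensional inner product space $\mathcal X$ with a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Losses are convex and differentiable on all of $\mathcal X$. A function $f$ is *$L$-Lipschitz* if $\|\nabla f\|_*\le L$. It is *$\beta$-smooth* if
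$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\beta2\|y-x\|^2\quad\text{for all }x,y.$$
For convex $f$ this is equivalent to a $\beta$-Lipschitz gradient. The excess population loss of an output $\hat x\in\mathcal X$ is $\mathbb EF(\hat x)-F(x^\star)$. The letters $C,C_0$ denote universal constants.

If $H$ is $b$-smooth and $V=\sum_iX_i$ has independent summands, then
$$\mathbb E H(V)\le H(\mathbb EV)+\frac b2\sum_i\mathbb E\|X_i-\mathbb EX_i\|^2. \tag{1}$$
This is Maurey's argument: add the centered summands one at a time, and note that each linear term has mean zero.

### 2.2 Admissible Norms

A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes. We normalize $\|e_1\|=1$ and set $\varphi(s)=\|e_1+\dots+e_s\|_*$. The norm is *admissible* if $\varphi(s)/\sqrt s$ is non-increasing.

There are two cases. In the *vector case*, $\mathcal X=\mathbb R^m$ and $d=m$. In the *matrix case*, $\mathcal X$ is the space of symmetric $m\times m$ matrices with the trace inner product, and $d=m(m+1)/2$. All norms are then applied to the vector of eigenvalues. This preserves duality, and $\|\cdot\|_2$ becomes the Frobenius norm. In both cases define
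$$\kappa=\varphi(m)\sqrt{d/m}.$$
Lemma 10 shows that $\kappa=\widetilde\Theta(\sqrt{k_*})$. For $\ell_p$ we have $\kappa=d^{1-1/p}$, so Theorem 1 is a special case of Theorem 2.

The next lemma replaces the dual norm by an explicit one. Here $v_R$ is the restriction of $v$ to a nonempty set $R\subseteq[m]$. The proof is in Appendix A.

**Lemma 1.** *For every admissible norm there are $2\le q\le C\log(2m)$, $1\le\Lambda\le C\log^{3/2}(2m)$, and weights $a_R\ge0$ depending only on $|R|$, such that*
$$N(v)=\Big(\sum_Ra_R\|v_R\|_q^2\Big)^{1/2}\quad\text{satisfies}\quad\|v\|_*\le N(v)\le\Lambda\|v\|_* .$$
*For $\ell_p$ one can take $N=\|\cdot\|_q$ and $\Lambda=2$.*

We write $\nu=N(1,\dots,1)$, so that $\varphi(m)\le\nu\le\Lambda\varphi(m)$. On nonnegative vectors, the function
$$g(v)=N(\sqrt v)^2=\sum_Ra_R\|v_R\|_{q/2} \tag{2}$$
is convex, monotone, positively homogeneous and permutation invariant.

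### 2.3 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one record. We write $\mathrm D_\alpha$ for the Rényi divergence of order $\alpha$.

**Lemma 2 ([Mir17]).** *Suppose an algorithm releases $n$ messages. Suppose that, for all neighboring datasets and all values of the earlier messages, the two laws of each message have $\mathrm D_\alpha\le r$. Then the algorithm is $\big(nr+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.*

We also need two elementary estimates, proved in Appendix A.

**Lemma 3.** *Let $\alpha\ge2$.*

*(a) If $|\log(a/b)|\le1/\alpha$, then $\mathrm D_\alpha(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(b))\le e\,\alpha\, b\log^2(a/b)$.*

*(b) Let $M(u)$, $u\in[0,1]$, be a continuous path of positive definite matrices that is smooth except at finitely many points. If $\|M^{-1/2}\dot MM^{-1/2}\|_2\le s\le1/(4\alpha)$ along the path, then $\mathrm D_\alpha(\mathcal N(0,M(1))\,\|\,\mathcal N(0,M(0)))\le2\alpha s^2$.*

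## 3 Algorithms for Smooth Functions

### 3.1 From Private Sampling to SCO

The algorithm uses a family of distributions $Q(\theta)$ on $\mathcal X$, indexed by the negated sum of past gradients. The following lemma lists the properties we need. It is proved in Sections 3.2–3.4.

**Lemma 4 (sampler).** *Fix an admissible norm and $\lambda,\sigma>0$. There are a differentiable convex function $\Phi$ on $\mathcal X$ and distributions $Q(\theta)$ with the following properties.*

*(S1) $\Phi(0)=\lambda$, $\Phi\ge\|\cdot\|_*$ and $\|\nabla\Phi\|\le\Lambda$. Moreover, $\Phi$ is $(35q\Lambda^2/\lambda)$-smooth with respect to $\|\cdot\|_*$.*

*(S2) If $V\sim Q(\theta)$ and $H$ is $b$-smooth, then $\mathbb EH(V)\le H(\nabla\Phi(\theta))+b\sigma^2/2$.*

*(S3) If $\alpha\ge2$ and $\alpha\, C_0q\Lambda^2\kappa\|\Delta\|_*\le\lambda$, then*
$$\mathrm D_\alpha\big(Q(\theta+\Delta)\,\|\,Q(\theta)\big)\le\alpha\Big(\frac{C_0q\Lambda^2\kappa\|\Delta\|_*}{\sigma\lambda}\Big)^2 .$$

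> **Algorithm 1: Sampled Dual Averaging**
>
> **Input:** data $z_1,\dots,z_n$, radius $D$, sampler $Q$ with parameters $\lambda,\sigma$.
>
> Set $y_0=0$ and $\theta_0=0$. For $t=1,\dots,n$:
>
> 1. Set $u_t=(1-1/t)\,y_{t-1}$.
> 2. Draw $V_t\sim Q(\theta_{t-1})$ and set $y_t=u_t+(D/t)V_t$.
> 3. Set $\theta_t=\theta_{t-1}-\nabla f(u_t;z_t)$.
>
> **Return** $y_n$.

**Theorem 3.** *Fix an admissible norm, and let the losses be convex, $L$-Lipschitz and $\beta$-smooth. Set*
$$\alpha=1+\frac{2\log(1/\delta)}\varepsilon,\qquad B=2C_0q\Lambda^2\kappa L,$$
$$\lambda=\max\Big\{L\sqrt n,\ \alpha B,\ \Big(\frac{n\alpha\beta DB^2}{\varepsilon}\Big)^{1/3}\Big\},\qquad\sigma^2=\frac{2n\alpha B^2}{\varepsilon\lambda^2}.$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and evaluates $n$ gradients. For every $x^\star$ with $\|x^\star\|\le D$,*
$$\mathbb EF(y_n)-F(x^\star)\le\widetilde O\left(\frac{LD}{\sqrt n}+\frac{\beta D^2}n+\frac{LD\kappa}{n\varepsilon}+\Big(\frac{\sqrt\beta\,LD^2\kappa}{n\varepsilon}\Big)^{2/3}\right).$$

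For $\ell_p$, each step takes $O(d)$ scalar operations and Poisson draws besides the gradient. We first bound the loss for arbitrary parameters.

**Lemma 5.** *For all $\lambda,\sigma>0$ and $\|x^\star\|\le D$,*
$$\mathbb EF(y_n)-F(x^\star)\le\frac{D\lambda}n+\frac{18q\Lambda^2DL^2}\lambda+\frac{\beta D^2(\Lambda^2+\sigma^2)(1+\log n)}{2n}.$$

*Proof.* Write $x_t=\nabla\Phi(\theta_{t-1})$ and $g_t=\nabla f(u_t;z_t)$. Let $\mathbb E_t$ condition on the first $t-1$ steps. The function $v\mapsto F(u_t+Dv/t)$ is $(\beta D^2/t^2)$-smooth. By (S2) and $\|x_t\|\le\Lambda$,
$$\mathbb E_tF(y_t)\le F(u_t)+\frac Dt\langle\nabla F(u_t),x_t\rangle+\frac{\beta D^2(\Lambda^2+\sigma^2)}{2t^2}.$$
Convexity gives $F(u_t)\le F(y)+\langle\nabla F(u_t),u_t-y\rangle$ for every $y$. Use this at $y_{t-1}$ with weight $t-1$, and at $x^\star$ with weight $1$. Since $tu_t=(t-1)y_{t-1}$, we get
$$tF(u_t)\le(t-1)F(y_{t-1})+F(x^\star)-\langle\nabla F(u_t),x^\star\rangle .$$
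Combine the two inequalities and sum over $t$. As $\mathbb E_tg_t=\nabla F(u_t)$,
$$n\big(\mathbb EF(y_n)-F(x^\star)\big)\le\mathbb E\sum_{t=1}^n\langle g_t,Dx_t-x^\star\rangle+\frac{\beta D^2(\Lambda^2+\sigma^2)(1+\log n)}2 .$$

It remains to bound the sum. By (S1), $\Phi(\theta_t)\le\Phi(\theta_{t-1})-\langle g_t,x_t\rangle+18q\Lambda^2L^2/\lambda$. Hence
$$\sum_t\langle g_t,x_t\rangle\le\lambda-\Phi(\theta_n)+18nq\Lambda^2L^2/\lambda .$$
Finally, $-\sum_t\langle g_t,x^\star\rangle=\langle\theta_n,x^\star\rangle\le D\Phi(\theta_n)$. ∎

*Proof of Theorem 3.* We show that the sequence $V_1,\dots,V_n$ is private. Fixing $V_1,\dots,V_{t-1}$ fixes the query points $u_1,\dots,u_t$. On neighboring datasets, the two values of $\theta_{t-1}$ therefore differ in at most one gradient, so their difference has dual norm at most $2L$. Since $\lambda\ge\alpha B$, property (S3) bounds the divergence of $V_t$ by $\alpha B^2/(\sigma\lambda)^2=\varepsilon/(2n)$. Lemma 2 gives $(\varepsilon,\delta)$-DP.

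For utility, the choice of $\lambda$ gives $DL^2/\lambda\le LD/\sqrt n$ and
$$\frac{\beta D^2\sigma^2}n=\frac{2\alpha\beta D^2B^2}{\varepsilon\lambda^2}\le\frac{2D\lambda}n .$$
Lemma 5 thus bounds the loss by $\widetilde O(D\lambda/n+LD/\sqrt n+\beta D^2/n)$. Substitute the value of $\lambda$, using $\alpha=\widetilde O(1/\varepsilon)$ and $B=\widetilde O(\kappa L)$. ∎

*Proof of the upper bound in Theorem 2.* The output $0$ has excess loss at most $LD$. This covers the first term of the minimum, and also the second when $\kappa>n\varepsilon$. When $\kappa\le n\varepsilon$, we use Theorem 3. There $\beta\le\sqrt nL/D$ absorbs the term $\beta D^2/n$, and $\beta\ge L/D$ absorbs the term $LD\kappa/(n\varepsilon)$.

For the third term we use [GLLST23, Theorem 1]. It states that if a compact convex domain has a $1$-strongly convex function of range $\Theta$, then some $(\varepsilon,\delta)$-DP algorithm has excess loss
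$$O\Big(L\sqrt\Theta\,\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)\Big).$$
By (S1), the convex conjugate $\Phi^*$ takes values in $[-\lambda,0]$ on the unit ball. By the duality of smoothness and strong convexity, it is $\lambda/(35q\Lambda^2)$-strongly convex with respect to $\|\cdot\|$. After rescaling, the ball of radius $D$ has $\Theta\le35q\Lambda^2D^2$. ∎

### 3.2 Stable Intensities

In this subsection $\theta\in\mathbb R^m$. Let $\tau=\lambda/\nu$ and define
$$h_j=\sqrt{\tau^2+\theta_j^2},\qquad\Phi(\theta)=N(h).$$
The function $\Phi$ is convex and permutation invariant. It satisfies $\Phi\ge\Phi(0)=\lambda$ and $\Phi(\theta)\ge N(\theta)\ge\|\theta\|_*$. For $j\in R$, put
$$w_{R,j}=a_R\big(h_j/\|h_R\|_q\big)^{q-2},\qquad w_j=\sum_{R\ni j}w_{R,j}.$$
Differentiation gives $\partial_j\Phi=w_j\theta_j/\Phi$. Direct computation and Hölder's inequality give
$$\sum_{j\in R}w_{R,j}h_j^2=a_R\|h_R\|_q^2,\qquad\sum_jw_jh_j^2=\Phi^2,\qquad\sum_jw_jv_j^2\le N(v)^2\ \text{ for all }v. \tag{3}$$
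By Cauchy–Schwarz, $\langle\nabla\Phi,v\rangle\le N(v)$, and so $\|\nabla\Phi\|\le\Lambda$.

We write $\nabla\Phi=\mu^+-\mu^-$, where the *intensities* are
$$\mu_j^\pm=\frac{w_j(2h_j\pm\theta_j)}{2\Phi}.$$
By (3) and Cauchy–Schwarz,
$$0<\mu_j^\pm\le\frac{3w_jh_j}{2\lambda},\qquad\sum_j(\mu_j^++\mu_j^-)=\frac2\Phi\sum_jw_jh_j\le2\nu. \tag{4}$$

The next lemma is the main estimate. It bounds the relative change of the intensities both in each coordinate and on average.

**Lemma 6.** *Let $\mu$ be $\mu^+$ or $\mu^-$, and let a dot denote the derivative in a direction $\Delta$. Then*

*(a) $|\dot\mu_j/\mu_j|\le2q\max_l|\Delta_l|/h_l$ for every $j$;*

*(b) $\sum_j\dot\mu_j^2/\mu_j\le18q^2\nu N(\Delta)^2/\lambda^2$;*

*(c) $\ddot\Phi\le11qN(\Delta)^2/\lambda$.*

*Proof.* We have $|\dot h_j|\le|\Delta_j|$ and $2h_j\pm\theta_j\ge h_j$. Therefore
$$\Big|\frac{\dot w_{R,j}}{w_{R,j}}\Big|\le(q-2)\Big(\frac{|\Delta_j|}{h_j}+\frac{\|\Delta_R\|_q}{\|h_R\|_q}\Big),\qquad\Big|\frac{\dot\mu_j}{\mu_j}\Big|\le\Big|\frac{\dot w_j}{w_j}\Big|+\frac{3|\Delta_j|}{h_j}+\frac{N(\Delta)}\Phi, \tag{5}$$
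where sets with $a_R=0$ are omitted. Each of $|\Delta_j|/h_j$, $\|\Delta_R\|_q/\|h_R\|_q$ and $N(\Delta)/\Phi$ is at most $\max_l|\Delta_l|/h_l$. Also, $\dot w_j/w_j$ is a weighted average of the ratios $\dot w_{R,j}/w_{R,j}$. This proves (a).

Apply Jensen's inequality to the same average. With (3) and (5),
$$\sum_jw_jh_j^2\Big(\frac{\dot w_j}{w_j}\Big)^2\le2(q-2)^2\sum_R\sum_{j\in R}w_{R,j}\Big(\Delta_j^2+h_j^2\frac{\|\Delta_R\|_q^2}{\|h_R\|_q^2}\Big)\le4(q-2)^2N(\Delta)^2 .$$
Using (3) and (5) once more,
$$\sum_jw_jh_j^2\Big(\frac{\dot\mu_j}{\mu_j}\Big)^2\le3\big(4(q-2)^2+9+1\big)N(\Delta)^2\le12q^2N(\Delta)^2. \tag{6}$$
By (4) and $h_j\ge\tau$, we have $\mu_j\le3w_jh_j^2/(2\lambda\tau)$. So (6) implies (b).

For (c), write $\ddot\Phi=\langle\Delta,\dot\mu^+-\dot\mu^-\rangle$. By (4), Cauchy–Schwarz, (3) and (6), each sign contributes at most
$$\frac3{2\lambda}\sum_jw_j|\Delta_j|\,h_j\Big|\frac{\dot\mu_j}{\mu_j}\Big|\le\frac{3\sqrt{12}}2\cdot\frac{qN(\Delta)^2}\lambda .$$
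Since $3\sqrt{12}<11$, part (c) follows. ∎

### 3.3 A Sampler for Vectors

*Proof of Lemma 4, vector case.* Property (S1) follows from Section 3.2 and Lemma 6(c). Let $\eta=\sigma^2/(2\nu)$, and let $Q(\theta)$ be the law of
$$V=\eta\sum_j(P_j^+-P_j^-)\,e_j,\qquad P_j^\pm\sim\mathrm{Poi}(\mu_j^\pm/\eta)\ \text{ independently}.$$
Then $\mathbb EV=\nabla\Phi(\theta)$. The sum in (1) equals $\eta\sum_j(\mu_j^++\mu_j^-)\le\sigma^2$, which gives (S2).

For (S3), consider the segment $\theta+u\Delta$, $u\in[0,1]$. By Lemma 6(a),
$$|\dot\mu_j/\mu_j|\le2q\|\Delta\|_\infty/\tau\le2q\Lambda\kappa\|\Delta\|_*/\lambda\le1/\alpha .$$
Thus Lemma 3(a) applies to every count, and $\mu_j(0)\le e\mu_j(u)$ for all $u$. By Cauchy–Schwarz,
$$\mu_j(0)\log^2\frac{\mu_j(1)}{\mu_j(0)}\le e\int_0^1\frac{\dot\mu_j^2}{\mu_j}\,du .$$
Rényi divergence adds over independent counts, and $V$ is a function of the counts. Summing over $j$ and both signs, Lemma 6(b) gives
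$$\mathrm D_\alpha\big(Q(\theta+\Delta)\,\|\,Q(\theta)\big)\le\frac{e^2\alpha}\eta\cdot\frac{36q^2\nu N(\Delta)^2}{\lambda^2}=\frac{72e^2\alpha q^2\nu^2N(\Delta)^2}{\sigma^2\lambda^2}.$$
Since $\nu\le\Lambda\kappa$ and $N(\Delta)\le\Lambda\|\Delta\|_*$, this is (S3). ∎

### 3.4 A Sampler for Matrices

Eigenvectors depend on the data, so they cannot play the role of the coordinate vectors. We sample Gaussian directions instead.

*Proof of Lemma 4, matrix case.* For $\theta=U\operatorname{diag}(\vartheta)U^\top$ with $U$ orthogonal, define
$$\Phi(\theta)=\Phi(\vartheta),\qquad M^\pm(\theta)=U\operatorname{diag}\big(\mu^\pm(\vartheta)\big)U^\top+\frac\nu mI .$$
The maps $M^\pm$ are well defined and continuous because $\mu^\pm$ commute with permutations. By [Lew96], a differentiable, convex, permutation-invariant function of the eigenvalues is differentiable and convex in the matrix, with gradient $U\operatorname{diag}(\nabla\Phi(\vartheta))U^\top$. Hence $\nabla\Phi=M^+-M^-$, and all of (S1) except smoothness is inherited from vectors.

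Let $\omega=192\nu^2/\sigma^2$ and $J=\lceil\omega\rceil$. Let $Q(\theta)$ be the law of
$$V=\frac1\omega\sum_{i=1}^J\xi_i\Big(g_i^+(g_i^+)^\top-g_i^-(g_i^-)^\top\Big),$$
where $\xi_i\sim\mathrm{Ber}(\omega/J)$ and $g_i^\pm\sim\mathcal N(0,M^\pm)$ are all independent.

*Variance.* We have $\mathbb EV=\nabla\Phi(\theta)$ and $\|gg^\top\|=\|g\|_2^2$. By (4), $\operatorname{tr}(M^++M^-)\le4\nu$, so $\mathbb E(\|g_i^+\|_2^2+\|g_i^-\|_2^2)^2\le3(4\nu)^2$. Using $\mathbb E\|X-\mathbb EX\|^2\le4\mathbb E\|X\|^2$, the sum in (1) is at most $192\nu^2/\omega=\sigma^2$. This proves (S2).

*Derivatives.* Fix a sign and drop it from the notation. By continuity, it suffices to treat segments $\theta+u\Delta$ whose starting point has distinct eigenvalues. The discriminant is then a nonzero polynomial in $u$, so the eigenvalues are distinct for all but finitely many $u$. At such a point, work in the eigenbasis. First-order perturbation theory gives
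$$\dot M_{jj}=\dot\mu_j,\qquad\dot M_{ij}=\frac{\mu_i-\mu_j}{\vartheta_i-\vartheta_j}\,\Delta_{ij}\quad(i\ne j),$$
where $\dot\mu$ is the derivative in the direction $(\Delta_{11},\dots,\Delta_{mm})$.

The diagonal of $\Delta^2$ is a convex combination of permutations of the squared eigenvalues of $\Delta$. Hence (2) and (3) give
$$N(\Delta_{11},\dots,\Delta_{mm})\le N(\Delta),\qquad\sum_{i,j}(w_i+w_j)\Delta_{ij}^2=2\sum_jw_j(\Delta^2)_{jj}\le2N(\Delta)^2. \tag{7}$$

Fix $i\ne j$, and let $\bar\mu=\max\{\mu_i,\mu_j\}$ and $\bar h=\max\{h_i,h_j\}$. We claim that
$$\Big|\frac{\mu_i-\mu_j}{\vartheta_i-\vartheta_j}\Big|\le\frac{4q\bar\mu}{\bar h}\qquad\text{and}\qquad\frac{\bar\mu}{\bar h}\le\frac{3(w_i+w_j)}{2\lambda}. \tag{8}$$
The second bound follows from (4). The first is immediate if $|\vartheta_i-\vartheta_j|>\bar h/2$. Otherwise, follow the segment from $\vartheta$ to the vector with entries $i$ and $j$ swapped. Along it, the $i$-th intensity moves from $\mu_i$ to $\mu_j$, and $h_i,h_j$ stay at least $\bar h/2$. Lemma 6(a) gives $|\log(\mu_i/\mu_j)|\le4q|\vartheta_i-\vartheta_j|/\bar h$. The claim follows from $|\mu_i-\mu_j|\le\bar\mu\,|\log(\mu_i/\mu_j)|$.

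*Smoothness.* We have $\ddot\Phi=\langle\Delta,\dot M^+-\dot M^-\rangle$. By Lemma 6(c) and (7), the diagonal contributes at most $11qN(\Delta)^2/\lambda$. By (7) and (8), the remaining entries contribute at most $24qN(\Delta)^2/\lambda$. This completes (S1).

*Privacy.* We have $M_{jj}^2\ge\mu_j\nu/m$ and $M_{ii}M_{jj}\ge\bar\mu\nu/m$. By Lemma 6(b), (7), (8) and $\bar h\ge\lambda/\nu$,
$$\sum_j\frac{\dot M_{jj}^2}{M_{jj}^2}\le\frac{18q^2mN(\Delta)^2}{\lambda^2},\qquad\frac{\dot M_{ij}^2}{M_{ii}M_{jj}}\le\frac{16q^2m\bar\mu}{\nu\bar h^2}\Delta_{ij}^2\le\frac{24q^2m}{\lambda^2}(w_i+w_j)\Delta_{ij}^2 .$$
Summing with (7),
$$\|M^{-1/2}\dot MM^{-1/2}\|_2^2\le s^2:=66q^2mN(\Delta)^2/\lambda^2 .$$
Since $m\le m\varphi(m)^2\le2\kappa^2$, the hypothesis of (S3) gives $s\le1/(4\alpha)$ for large enough $C_0$. By Lemma 3(b), one pair $(g_i^+,g_i^-)$ has divergence $r\le4\alpha s^2$, and $(\alpha-1)r\le1$.

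Now $V$ is a function of the independent triples $(\xi_i,\xi_ig_i^+,\xi_ig_i^-)$. Therefore
$$(\alpha-1)\,\mathrm D_\alpha\big(Q(\theta+\Delta)\,\|\,Q(\theta)\big)\le J\log\Big(1+\frac\omega J\big(e^{(\alpha-1)r}-1\big)\Big)\le2\omega(\alpha-1)r .$$
The divergence is thus at most $8\omega\alpha s^2\le C\alpha q^2m\nu^2N(\Delta)^2/(\sigma\lambda)^2$. As $m\nu^2\le2\Lambda^2\kappa^2$, this is (S3). ∎

## 4 Lower Bounds

### 4.1 A Lower Bound for Every Norm

Call a subspace $E$ *$t$-Euclidean* if it has an inner product norm $|\cdot|$ with $|v|\le\|v\|_*\le t|v|$ for all $v\in E$.

**Theorem 4.** *Let $\|\cdot\|$ be any norm whose dual has a $t$-Euclidean subspace of dimension $k$. There is a convex, $L$-Lipschitz, $\beta$-smooth loss with the following property. For every $(\varepsilon,\delta)$-DP algorithm there is a distribution for which $F$ has a minimizer of norm at most $D$ and the excess loss is*
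$$\Omega\left(\frac1{\log^2(2k)}\min\Big\{LD,\ \frac{LD\sqrt k}{n\varepsilon},\ \frac{\beta D^2}{t^2}\Big\}\right).$$

By John's theorem, every $k$-dimensional subspace is $\sqrt k$-Euclidean. Taking $L=D=\beta=1$ and $k\approx\min\{d,(n\varepsilon)^{2/3}\}$ shows that no norm improves on the $\ell_1$ privacy term by more than logarithmic factors.

The proof uses three lemmas. The first chooses coordinates in which typical vectors have nearly the smallest possible norm. It is proved in Appendix A.

**Lemma 7.** *Under the hypothesis of Theorem 4, there are $k/2\le\ell\le k$ and a linear map $A:\mathbb R^\ell\to\mathcal X$ such that*
$$\|c\|_2/K\le\|Ac\|_*\le T\|c\|_2\quad\text{for all }c, \tag{9}$$
*with $K=C\log(2k)$ and $T=Ct$. Moreover, $\mathbb E\|As\|_*\le2\sqrt\ell$ for uniform $s\in\{\pm1\}^\ell$.*

The second lemma embeds mean estimation. Given $A$ satisfying (9) and $0<\gamma\le\beta/T^2$, let $\mathcal Z=\{c:\|Ac\|_*\le L/2\}$. For $z\in\mathcal Z$ define
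$$\psi(y)=\max_{c\in\mathcal Z}\Big\{\langle c,y\rangle-\frac{\|c\|_2^2}{2\gamma}\Big\},\qquad f(x;z)=\psi(A^\top x)-\langle z,A^\top x\rangle .$$

**Lemma 8.** *The loss $f$ is convex, $L$-Lipschitz and $\beta$-smooth. If $\bar z=\mathbb Ez$ satisfies $\|\bar z\|_2\le\gamma D/K$, then $F$ has a minimizer with $\|x^\star\|\le D$, and for all $x$,*
$$F(x)-F(x^\star)\ge\|\nabla\psi(A^\top x)-\bar z\|_2^2/(2\gamma).$$

*Proof.* The gradient $\nabla\psi(y)$ is the Euclidean projection of $\gamma y$ onto $\mathcal Z$. So $\nabla f=A(\nabla\psi(A^\top x)-z)$ has dual norm at most $L$. Since $\|A^\top x\|_2\le T\|x\|$, this gradient is $\gamma T^2$-Lipschitz.

By (9) and the Hahn–Banach theorem, there is $x^\star$ with $A^\top x^\star=\bar z/\gamma$ and $\|x^\star\|\le K\|\bar z\|_2/\gamma\le D$. As $\bar z\in\mathcal Z$, we have $\nabla F(x^\star)=0$ and $F(x^\star)=-\|\bar z\|_2^2/(2\gamma)$.

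Let $y=A^\top x$ and $c=\nabla\psi(y)$. The projection satisfies $\langle\gamma y-c,c-\bar z\rangle\ge0$. Therefore
$$F(x)-F(x^\star)=\langle c-\bar z,y\rangle-\frac{\|c\|_2^2-\|\bar z\|_2^2}{2\gamma}\ge\frac{\|c-\bar z\|_2^2}{2\gamma}.\qquad∎$$

The third lemma is the fingerprinting bound in the form we need.

**Lemma 9.** *Let $\pi$ be uniform on $[-1,1]^\ell$. Given $\pi$, let $s_1,\dots,s_n\in\{\pm1\}^\ell$ be independent, with independent coordinates and mean $\pi$. Let $\xi_i\sim\mathrm{Ber}(\rho)$ independently. Suppose $\rho\le\sqrt\ell/(7n\varepsilon)$ and $\delta\le\varepsilon/(5\sqrt\ell)$. Then every $(\varepsilon,\delta)$-DP estimator $\hat\pi\in[-1,1]^\ell$ based on $(\xi_is_i)_{i\le n}$ has $\mathbb E\|\hat\pi-\pi\|_2^2>\ell/12$.*

*Proof.* Suppose the error is at most $\ell/12$. As $\mathbb E\|\pi\|_2^2=\ell/3$, Cauchy–Schwarz gives $\mathbb E\langle\pi,\hat\pi\rangle\ge\ell/6$. Differentiating the likelihood gives
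$$\mathbb E\Big[\hat\pi_j\sum_i\xi_i(s_{ij}-\pi_j)\,\Big|\,\pi\Big]=(1-\pi_j^2)\,\frac\partial{\partial\pi_j}\mathbb E[\hat\pi_j\mid\pi].$$
Let $Z_i=\langle\hat\pi,s_i-\pi\rangle$. Integrating by parts in $\pi_j$ and summing over $j$,
$$\sum_i\mathbb E[\xi_iZ_i]=2\,\mathbb E\langle\pi,\hat\pi\rangle\ge\ell/3 .$$

Now condition on $\xi_i=1$. Define $Z_i'$ like $Z_i$, but run the estimator with record $i$ replaced by $0$. Given $\pi$, that estimate is independent of $s_i$, so $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt\ell$. Both variables lie in $[-2\ell,2\ell]$. Applying privacy to their positive and negative parts gives
$$\mathbb E[Z_i\mid\xi_i=1]\le\sinh(\varepsilon)\sqrt\ell+4\ell\delta\le2\varepsilon\sqrt\ell .$$
Hence $\ell/3\le2n\rho\varepsilon\sqrt\ell\le2\ell/7$, a contradiction. ∎

*Proof of Theorem 4.* We may assume $n\varepsilon\ge1$, since increasing $\varepsilon$ to $1/n$ does not change the claimed bound. By passing to a subspace, we may also assume $k\le(n\varepsilon)^2$, at the cost of a constant factor. Take $A$ from Lemma 7. Then $\delta\le1/(5n)\le\varepsilon/(5\sqrt\ell)$. Set
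$$b=\frac L{192\sqrt\ell},\qquad\rho=\min\Big\{1,\ \frac{\sqrt\ell}{7n\varepsilon},\ \frac{192\beta D}{KLT^2}\Big\},\qquad\gamma=\frac{K\rho L}{192D}\le\frac\beta{T^2}.$$

With $\pi,s_i,\xi_i$ as in Lemma 9, use the records
$$z_i=b\,\xi_is_i\cdot\mathbf 1\{\|As_i\|_*\le96\sqrt\ell\}\in\mathcal Z .$$
Given $\pi$, they are i.i.d. and their mean satisfies $\|\bar z\|_2\le\rho b\sqrt\ell=\gamma D/K$. So Lemma 8 applies for every $\pi$.

Each $s_i$ is marginally uniform. By Markov's inequality, the indicator vanishes with probability at most $1/48$. Jensen's inequality then gives $\mathbb E\|\bar z/(\rho b)-\pi\|_2^2\le\ell/48$.

Let $\hat x$ be the output of the algorithm, and let $\mathcal E$ be its excess loss averaged over $\pi$. Let $\hat\pi$ be the projection of $\nabla\psi(A^\top\hat x)/(\rho b)$ onto $[-1,1]^\ell$. This estimator is private. Lemmas 8 and 9 give
$$\frac\ell{12}<\mathbb E\|\hat\pi-\pi\|_2^2\le\frac{4\gamma\mathcal E}{\rho^2b^2}+\frac\ell{24}.$$
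Thus $\mathcal E\ge\ell\rho^2b^2/(96\gamma)=\Omega(\rho LD/K)$. Some $\pi$ attains at least this average. Substituting $\rho$ finishes the proof. ∎

### 4.2 Lower Bounds for Admissible Norms

It remains to find Euclidean subspaces of the right size.

**Lemma 10.** *An admissible norm has $k_*=\widetilde\Theta(\kappa^2)$. For every $1\le k\le\max\{1,d/4\}$, its dual has a $k$-dimensional $t$-Euclidean subspace with $t=\widetilde O(1+\sqrt k/\kappa)$.*

*Proof.* Apply the function $g$ from (2) to the squared coordinates, or squared eigenvalues, of $v$. Averaging over permutations gives $N(v)^2\ge\nu^2\|v\|_2^2/m$. Subadditivity gives $N(v)^2\le\Lambda^2\|v\|_2^2$. Hence
$$\frac\kappa{\Lambda\sqrt d}\|v\|_2\le\|v\|_*\le\Lambda\|v\|_2. \tag{10}$$
Also $\|G\|_*\le\varphi(m)\|G\|_\infty$. The expectation of $\|G\|_\infty$ is at most $\sqrt{2\log(2m)}$ for vectors, and at most $2\sqrt m$ for matrices, where it is the operator norm. Together with (10), this gives $\mathbb E\|G\|_*=\widetilde\Theta(\kappa)$. The maximum of $\|v\|_*$ on the Euclidean sphere lies in $[1,\Lambda]$, which proves the first claim.

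The second claim is trivial for $k=1$. Otherwise, let $\Gamma:\mathbb R^k\to\mathcal X$ be a standard Gaussian linear map. The Chevet–Gordon inequalities [Gor85] and (10) give
$$\mathbb E\max_{\|c\|_2=1}\|\Gamma c\|_*\le\mathbb E\|G\|_*+\Lambda\sqrt k,\qquad\mathbb E\min_{\|c\|_2=1}\|\Gamma c\|_*\ge\frac{\kappa(\sqrt d-\sqrt k)}{\Lambda\sqrt d}\ge\frac\kappa{2\Lambda}.$$
For some injective $\Gamma$, the ratio of the maximum to the minimum is at most the ratio of these two bounds. Its range is the required subspace. ∎

*Proof of the lower bound in Theorem 2.* Let
$$k_0=(\beta D\kappa^2n\varepsilon/L)^{2/3},\qquad k=\max\{1,\lfloor\min\{d/4,k_0\}\rfloor\}.$$
Then $k\ge\min\{d,k_0\}/8$, and
$$\frac{\beta D^2\kappa^2}{k_0}=\frac{LD\sqrt{k_0}}{n\varepsilon}=LD\Big(\frac{\kappa\sqrt{\beta D/L}}{n\varepsilon}\Big)^{2/3}.$$
If $k=1$, take $t=1$. Otherwise $k\le k_0$, and we take the subspace of Lemma 10. Since $\beta D^2\ge LD$, in both cases
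$$\beta D^2/t^2\ge\widetilde\Omega\big(\min\{LD,\ \beta D^2\kappa^2/k_0\}\big).$$
Theorem 4 now gives the privacy term.

For the statistical term, apply Lemma 8 with $\ell=1$ and $Ac=cv$, where $\|v\|_*=1$. Then $K=T=1$. Take $\gamma=L/(8D\sqrt n)\le\beta$. Consider the two distributions on $\{\pm L/2\}$ with means $\bar z=\pm L/(8\sqrt n)$. Their $n$-fold products have KL divergence at most $3/16$, and hence total variation distance at most $1/3$. So any estimator has squared error at least $\bar z^2/3$ under one of them. Lemma 8 gives excess loss at least $LD/(48\sqrt n)$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 1

Let $q=\max\{2,\log_2m\}$, so that $\|v\|_q\le2\|v\|_\infty$. Let $s$ range over the $J=\lfloor\log_2m\rfloor+1$ powers of two in $[1,m]$. Let $R_s$ contain each index independently with probability $1/s$. Define
$$N(v)^2=2J\sum_s\varphi(s)^2\,\mathbb E\|v_{R_s}\|_q^2 .$$
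This has the required form. By symmetry, assume $v_1\ge\dots\ge v_m\ge0$.

Splitting $v$ into dyadic blocks gives $\|v\|_*\le\sum_s\varphi(s)v_s$. The set $R_s$ meets $[s]$ with probability at least $1/2$, so $\mathbb E\|v_{R_s}\|_q^2\ge v_s^2/2$. Cauchy–Schwarz now gives $\|v\|_*\le N(v)$.

Conversely, $v_j\le\|v\|_*/\varphi(j)$, and admissibility gives $\varphi(j)^2\ge j\varphi(s)^2/s$ for $j\le s$. Therefore
$$\mathbb E\|v_{R_s}\|_\infty^2\le v_s^2+\frac1s\sum_{j\le s}v_j^2\le\frac2s\sum_{j\le s}v_j^2\le\frac{2(1+\log m)\|v\|_*^2}{\varphi(s)^2}.$$
Hence $N(v)^2\le16J^2(1+\log m)\|v\|_*^2$.

For $\ell_p$, take instead $N=\|\cdot\|_q$ with $q=\min\{p/(p-1),\max\{2,\log_2m\}\}$. ∎

### A.2 Proof of Lemma 3

(a) With $r=\log(a/b)$, the Poisson divergence satisfies
$$(\alpha-1)\mathrm D_\alpha=b\,(e^{\alpha r}-\alpha e^r+\alpha-1).$$
The function in parentheses and its derivative vanish at $r=0$. Its second derivative is at most $e\alpha^2$ when $|\alpha r|\le1$. Use Taylor's theorem and $\alpha^2/(\alpha-1)\le2\alpha$.

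(b) Let $e^{r_i}$ be the eigenvalues of $M(0)^{-1}M(1)$. By [Bha07, Section 6.1], $(\sum_ir_i^2)^{1/2}$ is the infimum of $\int\|M^{-1/2}\dot MM^{-1/2}\|_2$ over paths with these endpoints. So $\sum_ir_i^2\le s^2$.

Put $x_i=\alpha(e^{-r_i}-1)$. Then $x_i\ge-\alpha r_i$ and $|x_i|\le1.2\alpha|r_i|\le1/2$. Diagonalize the two covariances simultaneously and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
$$(\alpha-1)\mathrm D_\alpha=-\frac12\sum_i\big(\alpha r_i+\log(1+x_i)\big)\le\frac12\sum_ix_i^2\le\alpha^2s^2.\qquad∎$$

### A.3 Proof of Lemma 7

Let $E$ be the given subspace. For an isomorphism $A_0:\mathbb R^k\to E$ and a standard Gaussian $G\in\mathbb R^k$, write
$$W=\mathbb E\max\{\langle G,c\rangle:\|A_0c\|_*\le1\}.$$
We use two classical results [Pis89, Chapters 2, 3 and 5].

- The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier: $A_0$ can be chosen so that $\mathbb E\|A_0G\|_*=\sqrt k$ and $W\le C\sqrt k\log(2k)$.
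- The low $M^*$ estimate of Milman, Pajor and Tomczak-Jaegermann: for each $1\le j\le k$, there is a subspace of codimension less than $j$ on which $\|c\|_2\le CW\|A_0c\|_*/\sqrt j$.

Taking $j=\lceil k/4\rceil$ gives the lower bound in (9) on a subspace of codimension at most $k/4$.

Next, Gaussian moments of a norm are equivalent, so $\mathbb E|A_0G|^2\le\mathbb E\|A_0G\|_*^2\le Ck$. Hence at most $k/4$ singular values of $A_0$, as a map into $(E,|\cdot|)$, exceed $2\sqrt C$. Since $\|\cdot\|_*\le t|\cdot|$, the upper bound in (9) also holds on a subspace of codimension at most $k/4$.

Let $A$ be the restriction of $A_0$ to the intersection of these two subspaces, in orthonormal coordinates. Its dimension is $\ell\ge k/2$. For a standard Gaussian $G'\in\mathbb R^\ell$, two applications of Jensen's inequality give
$$\mathbb E\|As\|_*\le\sqrt{\pi/2}\;\mathbb E\|AG'\|_*\le\sqrt{\pi/2}\;\mathbb E\|A_0G\|_*\le2\sqrt\ell.\qquad∎$$
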